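# Optimality of Inducing Point Methods in Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational inference approximates a Gaussian process posterior from $M$ columns of the $N\times N$ kernel matrix, and the eigenvalues of the kernel indicate how large $M$ should be. Lower bounds on $M$ do not say whether a different method could be cheaper. We determine, up to logarithmic factors, how many kernel evaluations *any* algorithm needs to compute the log marginal likelihood to a given accuracy, in the worst case over kernels with a given eigenvalue decay. For decay $m^{-\eta}$ the answer is $N^{1+\min(1,\alpha)}$. A guaranteed lower bound, such as the objective of any variational method, has $\alpha=1/(\eta-1)$ for data drawn from the prior and $\alpha=2/\eta$ for arbitrary data. Standard sparse variational inference attains both. A guaranteed upper bound has $\alpha=2/\eta$, which we attain with a new a posteriori bound on the KL-divergence. An estimate that may fail with small probability is polynomially cheaper, with $\alpha=2/(2\eta-1)$ and $\alpha=3/(2\eta)$ for the two kinds of data. For $\eta\ge3$ our estimators also have optimal running time.

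## 1. Introduction

Exact Gaussian process (GP) regression with $N$ observations uses all $N^2$ entries of the kernel matrix. The sparse variational method of Titsias (2009) reads the diagonal and $M$ columns. It returns an approximate posterior and an evidence lower bound (ELBO), whose distance from the log marginal likelihood is the KL-divergence to the exact posterior. The method needs nothing from the kernel except the ability to evaluate it.

Burt, Rasmussen and van der Wilk (2020) asked what this method costs once the quality of the approximation is fixed. They bounded the required $M$ in terms of the eigenvalues of the kernel operator. For eigenvalues of order $m^{-\eta}$, they showed that roughly $N^{2/\eta}$ inducing points suffice and roughly $N^{(\eta-1)/(\eta^2+4\eta)}$ are necessary.

These results concern one approximation. A richer variational family, or an algorithm that reads scattered entries in place of columns, might do much better under the same assumptions. In this work we study the cost of the inference problem itself. We allow every adaptive, randomized algorithm that accesses the kernel through its values, and prove upper and lower bounds that match up to logarithmic factors.

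### 1.1 Our Contributions

- We determine the number of kernel evaluations needed to estimate the log marginal likelihood, to bound it from below, to bound it from above, and to estimate the posterior mean (Theorem 2). We treat both data from the prior and arbitrary data.
- We deduce that the approximation of Titsias is optimal among all variational methods that evaluate their ELBO, whatever family they use (Corollary 3).
- We give an a posteriori bound on the KL-divergence that costs no more than the ELBO and has optimal sample cost (Theorem 6). It replaces the trace term of the existing computable bound by one that is $M$ times smaller.
- We show that guarantees have a polynomial price. For $3/2<\eta\le2$, every accurate guaranteed bound needs a constant fraction of the kernel matrix, while a randomized estimate needs a vanishing fraction.
- At fixed accuracy our estimators run in time $NM+M^3$ up to logarithmic factors, including the selection of inducing points. This improves on the usual $NM^2$ and is optimal when $M\le\sqrt N$.

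### 1.2 Overview of this Paper

Section 2 defines the problem, states the main theorem and discusses earlier work. Section 3 derives the a posteriori bound, and Section 4 proves the upper bounds. Section 5 evaluates the costs for common spectra. Section 6 proves the lower bounds. Section 7 discusses the scope of the results.

## 2. Background and Notation

### 2.1 Gaussian Process Regression

Let $k$ be a bounded, continuous kernel on a Euclidean space. The inputs $X=(x_1,\dots,x_N)$ are drawn independently from a distribution $\pi$, and $K$ is their kernel matrix. Given outputs $y\in\mathbb R^N$ and noise variance $\sigma^2$, the log marginal likelihood and the posterior mean at the inputs are
$$\log p(y)=\log\mathcal N(y;0,K+\sigma^2I),\qquad \mu=K(K+\sigma^2I)^{-1}y .$$
We write $P$ for the posterior process. Replacing $(k,y)$ by $(k/\sigma^2,y/\sigma)$ shifts $\log p(y)$ by a known constant. We therefore take $\sigma=1$, except in the definitions and statements of Section 2.4.

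### 2.2 Inducing Point Approximations

A set $Z$ of inducing inputs defines the Nyström matrix $Q_{ff}=K_{fu}K_{uu}^{-1}K_{uf}$. Redundant points are dropped so that $K_{uu}$ is invertible. We write
$$A=K+I,\quad B=Q_{ff}+I,\quad R=K-Q_{ff},\quad r=B^{-1}y,\quad t=\operatorname{tr}R,\quad \zeta=\|R\|_{\rm op}.$$
Then $0\preceq R\preceq K$ and $\|r\|\le\|y\|$. Set
$$\mathcal L_0=\log\mathcal N(y;0,B),\qquad \mathcal L=\mathcal L_0-t/2,\qquad \hat\mu=y-r .$$
Here $\mathcal L_0$ is the approximate likelihood of Seeger et al. (2003). The variational posterior $Q$ of Titsias (2009) has mean $\hat\mu$ at the inputs and ELBO $\mathcal L$, so that $\mathrm{KL}[Q\|P]=\log p(y)-\mathcal L$.

**Lemma 1.** *Let $\Delta=B^{-1/2}RB^{-1/2}$. Then $\mu-\hat\mu=A^{-1}Rr$ and*
$$\log p(y)=\mathcal L_0+\tfrac12r^\top Rr-\tfrac12r^\top RA^{-1}Rr-\tfrac12\log\det(I+\Delta).\tag{1}$$
*If $y\sim\mathcal N(0,A)$ given $X$ and $Z$, then, with expectations over $y$,*
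$$\mathbb E\|r\|^2\le(1+\zeta)N,\qquad \mathbb E\|\mu-\hat\mu\|^2\le(1+\zeta)\|R\|_F^2,$$
$$\mathbb E[\log p(y)-\mathcal L]\le t,\qquad \mathbb E|\log p(y)-\mathcal L_0|\le\|R\|_F+\|R\|_F^2 .$$

*Proof.* The identities follow from $\mu=y-A^{-1}y$ and
$$B^{-1}-A^{-1}=A^{-1}RB^{-1}=B^{-1}(R-RA^{-1}R)B^{-1}.$$
The covariance of $r$ is $B^{-1}+B^{-1}RB^{-1}\preceq(1+\zeta)I$, which gives the first two inequalities.

Let $\delta_j\ge0$ be the eigenvalues of $\Delta$, so that $\sum\delta_j\le t$ and $\sum\delta_j^2\le\|R\|_F^2$. Since $B^{-1/2}y\sim\mathcal N(0,I+\Delta)$,
$$\log p(y)-\mathcal L_0=\tfrac12\sum_j\big(\delta_jz_j^2-\log(1+\delta_j)\big)$$
for independent standard Gaussians $z_j$. This variable has mean between $0$ and $\min(t/2,\|R\|_F^2/4)$, and variance at most $\|R\|_F^2/2$. ∎

The bound $\mathbb E[\log p(y)-\mathcal L]\le t$ is due to Burt et al. (2020).

### 2.3 Spectral Assumptions

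Let $\lambda_1\ge\lambda_2\ge\dots$ be positive numbers. The class $\mathcal K(\lambda)$ contains the pairs $(k,\pi)$ whose kernel operator on $L^2(\pi)$ has $m$th eigenvalue at most $\lambda_m$, for every $m$. We assume that for some constant $C_0$,
$$\sum_{m\ge M}\lambda_m\le C_0M\lambda_M\qquad\text{for all }M\ge1.\tag{2}$$
This holds for $m^{-\eta}$ with $\eta>1$, and for $\exp(-bm^{1/D})$ with $b>0$. For any pair in the class, the eigenvalues $\tilde\lambda_m$ of $K$ satisfy (Shawe-Taylor et al., 2005)
$$\mathbb E\sum_{m\ge M}\tilde\lambda_m\le N\sum_{m\ge M}\lambda_m .\tag{3}$$

### 2.4 The Cost of Inference

An algorithm receives $X$, $y$, $\pi$, $\sigma$, the sequence $\lambda$ and a tolerance $\gamma\in(0,1]$. It may evaluate $k$ at any pairs of points, inside or outside the data set, chosen adaptively and at random. Running times count kernel evaluations, real arithmetic operations and random draws.

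We consider four tasks.

- **Estimate:** return a number within $\gamma$ of $\log p(y)$.
- **Mean:** return a vector within Euclidean distance $\gamma\sigma$ of $\mu$.
- **Lower bound:** return a number within $\gamma$ of $\log p(y)$. The output must be at most $\log p(y)$ for every kernel, data set and outcome of the random choices.
- **Upper bound:** the same, with the inequality reversed.

We also consider two kinds of data. *Prior outputs* satisfy $y\mid X\sim\mathcal N(0,K+\sigma^2I)$. *Arbitrary outputs* may depend on $k$ and $X$ in any way, subject to $\|y\|^2\le\rho N\sigma^2$ for a fixed $\rho\ge2$.

The *complexity* $q^\star$ of a task is the least $q$ for which some algorithm never makes more than $q$ evaluations and meets the tolerance with probability at least $2/3$ throughout $\mathcal K(\lambda)$. It is governed by the weights in Table 1.

| Task | Prior outputs | Arbitrary outputs |
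|---|---|---|
| Estimate | $\sqrt M$ | $\sqrt N$ |
| Mean | $\sqrt M$ | $\sqrt N$ |
| Lower bound | $M$ | $N$ |
| Upper bound | $N$ | $N$ |

*Table 1: The weight $w(M)$ of each task.*

Define
$$M_w=\min\Big(N,\ \min\{M\ge1:\ w(M)\,N\lambda_M\le\gamma\sigma^2\}\Big),\qquad \ell=\log\frac{2N}{\gamma}+\log\Big(1+\sum_m\frac{\lambda_m}{\sigma^2}\Big).$$

**Theorem 2.** *There are constants $c,C>0$, depending only on $C_0$ and $\rho$, such that for every entry of Table 1 with $M_w\ge C$,*
$$c\,NM_w\ \le\ q^\star\ \le\ C\,NM_w\,\ell^2 .$$
*The upper bound is attained in time $O\big((NM_w+M_w^3/\gamma^2)\,\ell^{O(1)}\big)$ for the first two tasks, and in time $O\big(NM_w^2\,\ell^{O(1)}\big)$ for the last two. For the lower bound task it is attained by the ELBO $\mathcal L$.*

The weights can be read as follows. An algorithm that makes far fewer than $NM$ evaluations leaves about $M$ directions of variance $N\lambda_M$ unresolved. For prior outputs, each direction changes $\log p(y)$ by about $N\lambda_M/\sigma^2$. A lower bound must allow these $M$ changes to add up, whereas an estimate benefits from their cancellation. If the outputs can align with the unresolved directions, $N$ takes the place of $M$. An upper bound must always allow for such alignment.

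**Corollary 3.** *Suppose a method produces a distribution $Q$, from any family, with $\mathrm{KL}[Q\|P]\le\gamma\le1/2$ with probability at least $2/3$ throughout $\mathcal K(\lambda)$. If it reports the ELBO of $Q$, it needs at least as many evaluations as the lower bound task. If it reports the mean of $Q$ at the inputs, it needs at least as many as the mean task with tolerance $\sqrt{2\gamma}$.*

*Proof.* The ELBO equals $\log p(y)-\mathrm{KL}[Q\|P]$, which proves the first claim. For the second, the posterior covariance at the inputs is $I-A^{-1}\preceq I$. The variational formula for the KL-divergence, applied to linear functions, gives
$$\mathrm{KL}[Q\|P]\ge\sup_z\big\{z^\top(\mu_Q-\mu)-\tfrac12\|z\|^2\big\}=\tfrac12\|\mu_Q-\mu\|^2 .\qquad∎$$

The following lemma, proved in Appendix A, lets us exchange constant factors in the tolerance for constant factors in $M$.

**Lemma 4.** *If $M\ge2m$, then $w(M)\lambda_M\le2C_0(2m/M)^{1/C_0}\,w(m)\lambda_m$ for each weight $w$.*

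### 2.5 Related Bounds

Nieman et al. (2022) and Vakili et al. (2022) count the inducing variables needed for statistical rates of convergence, which is a weaker requirement than reproducing the Bayesian answer. Daskalakis et al. (2022) bound the error of specific low-rank likelihoods. Titsias (2025) and Bui and Titsias (2025) tighten the ELBO, the latter using diagonal blocks of $R$. Artemev et al. (2021) tighten it using products with the whole kernel matrix. Our lower bounds apply to all of these ELBOs.

Lower bounds on kernel evaluations are known for generalization error (Cesa-Bianchi et al., 2015) and for low-rank approximation (Musco and Woodruff, 2017). The closest work is that of Fernandez, Woodruff and Yasuda (2019), who determined the number of evaluations needed to approximate the coefficients of kernel ridge regression. After a change of parameters, their result essentially gives the entry of Table 1 for the mean with arbitrary outputs, and we claim no novelty for that evaluation count. We take the idea of hiding a block structure from this literature. To our knowledge, the lower bounds for the marginal likelihood and for prior outputs are new, as is the separation between guarantees and estimates.

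The evaluation counts that suffice for the ELBO can also be obtained by combining Burt et al. (2020) with Musco and Musco (2017). Our algorithmic contributions are the upper bound $\mathcal U$, the estimator $\widehat{\mathcal L}$ and the running time.

## 3. A Posteriori Bounds from Random Blocks

To verify that $\mathrm{KL}[Q\|P]$ is small, we need an upper bound on $\log p(y)$. Titsias (2014) showed that
$$\log p(y)\le\mathcal L_0+\tfrac12y^\top\big(B^{-1}-(B+zI)^{-1}\big)y\qquad\text{for }z\ge\zeta .\tag{4}$$
Computing $\zeta$ involves all of $R$, so the choice $z=t$ is used in practice (Kim and Teh, 2018; Burt et al., 2020). Since $B\succeq I$, the last term of (4) is then at least $\frac12t\|r\|^2/(1+t)$.

By (1), it is enough to bound the single number $r^\top Rr$. We do this by writing $r$ as a sum of sparse vectors.

Fix an integer $M$ with $\max(1,|Z|)\le M\le N$, and let $J=\lceil N/M\rceil$. Assume $r\ne0$, as otherwise there is nothing to bound. Cut the vector $r_ie_i$ into $n_i=\max(1,\lceil Nr_i^2/\|r\|^2\rceil)$ equal pieces. Then
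$$\sum_in_i\le2N,\qquad r_i^2/n_i\le\|r\|^2/N .\tag{5}$$
Send each piece independently to one of $J$ groups, uniformly at random. Let $v_b$ be the sum of the pieces in group $b$, so that $r=\sum_bv_b$. Let $v_1',\dots,v_J'$ come from a second, independent assignment.

**Lemma 5.** *Let $V=\big(\sum_b(v_b^\top Rv_b)^{1/2}\big)^2$ and $W=J\sum_bv_b^\top Rv_b'$. Then $V\ge r^\top Rr$ for every assignment, and*
$$\mathbb EV\le r^\top Rr+\frac{t\|r\|^2}{M},\qquad \mathbb EW=r^\top Rr,\qquad \operatorname{Var}W\le\frac{\|r\|^4\|R\|_F^2}{NM}.$$
*Given $r$ and a Cholesky factor of $K_{uu}$, both can be computed in expected time $O(NM)$.*

*Proof.* The first claim is the triangle inequality for the seminorm defined by $R$.

By the Cauchy–Schwarz inequality, $V\le J\sum_bv_b^\top Rv_b$. Two distinct pieces share a group with probability $1/J$, so
$$\mathbb EV\le r^\top Rr+(J-1)\sum_iR_{ii}\,r_i^2/n_i .$$
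The bound on $\mathbb EV$ follows from (5) and $J-1\le N/M$.

Call the pieces $z_\alpha$. Then $W=J\sum_{\alpha,\beta}I_{\alpha\beta}\,z_\alpha^\top Rz_\beta$, where $I_{\alpha\beta}$ indicates that the first group of $\alpha$ equals the second group of $\beta$. These indicators have mean $1/J$ and are pairwise independent. Hence $W$ is unbiased, and
$$\operatorname{Var}W=(J-1)\sum_{i,j}R_{ij}^2\,\frac{r_i^2}{n_i}\,\frac{r_j^2}{n_j}.$$
We apply (5) again.

In either sum, the expected number of pairs of pieces that share a group is at most $2N+4N^2/J\le6NM$. This bounds the cost of the terms involving $K$. The terms involving $Q_{ff}$ cost $O(NM+JM^2)=O(NM)$. ∎

**Theorem 6.** *Let $\mathcal U=\mathcal L_0+V/2$. For every data set, every $Z$ and every assignment, $\log p(y)\le\mathcal U$, and hence $\mathrm{KL}[Q\|P]\le\mathcal U-\mathcal L$. Averaging over the assignment,*
$$\mathbb E[\mathcal U-\mathcal L]\le\frac t2+\frac{\|r\|^2}{2}\Big(\zeta+\frac tM\Big).$$

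*Proof.* The last two terms of (1) are non-positive. Apply Lemma 5 and $r^\top Rr\le\zeta\|r\|^2$. ∎

Randomness affects only the tightness of $\mathcal U$. When $t/M$ is comparable to $\zeta$, it performs like (4) with the expensive choice $z=\zeta$.

## 4. Upper Bounds on the Cost of Inference

The upper bounds in Theorem 2 use three ingredients:

1. a rule for selecting inducing points that makes $\zeta$ small;
2. a way to compute $\mathcal L_0$ and $r$ without forming $K_{uf}K_{fu}$;
3. a correction to $\mathcal L_0$ for outputs that do not follow the prior.

### 4.1 Selecting Inducing Points

For $\tau>0$, define
$$d=1+\sum_m\min(1,\tilde\lambda_m/\tau),\qquad \ell_0=\big\lceil\log_2(2N)+\log_2(1+\operatorname{tr}K/\tau)\big\rceil .$$

> **Algorithm 1.** Start with $Z=\emptyset$ and $\theta=\operatorname{tr}K$. While $\theta>\tau$, do the following with the current residual $R$ and its trace $t$.
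> 1. Compute a number $\hat t\in[t,2t]$.
> 2. Draw $\lceil C\ell_0\hat t/\theta\rceil$ indices independently, with probabilities $p_i\ge R_{ii}/(2t)$. Here $C$ is a universal constant.
> 3. Add these inputs to $Z$ and halve $\theta$.

This is a form of adaptive sampling (Deshpande et al., 2006; Chen et al., 2025). Computing the diagonal of $R$ would take $O(N|Z|^2)$ operations. We avoid this by estimating traces of blocks of $R$ and locating each sampled index by bisection.

**Lemma 7.** *Algorithm 1 has a randomized implementation with the following properties, which hold with probability at least $0.99$. It returns $O(d\ell_0^2)$ points with*
$$\zeta\le\tau,\qquad t\le\tau d,\qquad \|R\|_F^2\le\tau^2d .$$
*It uses $O(Nd\ell_0^2)$ kernel evaluations and time $O\big((Nd+d^3)\ell_0^{O(1)}\big)$.*

The proof is in Appendix B.

### 4.2 Evaluating the Approximation

**Lemma 8.** *Let $|Z|=M\le N$. With probability at least $0.99$, one can estimate $\log\det B$ to within $\gamma/2$ in time $O\big((NM+M^3/\gamma^2)\log^{O(1)}(2N/\gamma)\big)$. On the same event, any vector $B^{-1}z$ can then be computed to within $\epsilon\|z\|$ in time $O(NM\log(2/\epsilon))$.*

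The proof is in Appendix C. The linear solves use randomized preconditioning (Rokhlin and Tygert, 2008; Rudi et al., 2017). For the determinant we combine preconditioned trace estimation (Wenger et al., 2022) with multilevel Monte Carlo (Giles, 2008) over the number of sampled rows.

### 4.3 Estimates for Arbitrary Outputs

For prior outputs, the terms $r^\top Rr$ and $\log\det(I+\Delta)$ in (1) nearly cancel. In general they do not, so we estimate both.

Take $M$ and $W$ as in Section 3. Let $g\in\mathbb R^N$ have independent entries, equal to each of $\pm\sqrt{N/M}$ with probability $M/(2N)$ and zero otherwise. This is a sparse version of the probe of Hutchinson (1990). Define
$$\widehat{\mathcal L}=\mathcal L_0+\tfrac12\big(W-g^\top B^{-1}Rg\big).$$
Computing $Rg$ takes expected time $O(NM)$.

**Lemma 9.** *For every $y$, averaging over $W$ and $g$,*
$$\mathbb E|\widehat{\mathcal L}-\log p(y)|\le\zeta^2\|r\|^2+\|R\|_F^2+\Big(\frac{\|r\|^2}{N}+2\Big)\sqrt{\frac NM}\,\|R\|_F .$$

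*Proof.* Let $S=B^{-1}R$. Then $\mathbb E\,g^\top Sg=\operatorname{tr}\Delta$, and
$$\operatorname{Var}(g^\top Sg)=\Big(\frac NM-1\Big)\sum_iS_{ii}^2+\sum_{i<j}(S_{ij}+S_{ji})^2\le\frac{2N}{M}\|R\|_F^2 .$$
By (1), the bias of $\widehat{\mathcal L}$ is
$$\tfrac12r^\top RA^{-1}Rr-\tfrac12\big(\operatorname{tr}\Delta-\log\det(I+\Delta)\big).$$
Its absolute value is at most $\frac12\zeta^2\|r\|^2+\frac14\|R\|_F^2$. Lemma 5 bounds the variance of $W$. ∎

### 4.4 Proof of the Upper Bounds

Let $\kappa\in(0,1)$ be a small constant, to be chosen. By Lemma 4 there is an integer $C_1=C_1(\kappa,C_0)$ such that $M=C_1M_w$ satisfies $w(M)N\lambda_M\le\kappa\gamma$ whenever $M_w<N$. If $M\ge N$, exact inference has the claimed cost, so assume $M<N$.

Run Algorithm 1, which does not look at $y$, with $\tau=\kappa\gamma/w(M)\ge N\lambda_M$. By (2) and (3),
$$\mathbb Ed\le M+\frac N\tau\sum_{m\ge M}\lambda_m\le(1+C_0)M .$$
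Let $C_2=100(1+C_0)$. Apply Markov's inequality to $d$ and to $\operatorname{tr}K$, and then Lemma 7. With probability at least $0.97$ we have $\ell_0=O(\ell)$, $|Z|=O(M\ell^2)$ and
$$\zeta\le\tau,\qquad t\le C_2M\tau,\qquad \|R\|_F^2\le C_2M\tau^2 .$$
We work on this event, and use $\max(M,|Z|)$ as the size parameter in Sections 3 and 4.3. In the following four cases, the implicit constants depend only on $C_0$ and $\rho$.

- **$w=\sqrt M$.** Return $\mathcal L_0$ or $\hat\mu$. Here $\|R\|_F=O(\kappa\gamma)$, so Lemma 1 bounds both expected errors by $O(\kappa\gamma)$.
- **$w=\sqrt N$.** Return $\widehat{\mathcal L}$ or $\hat\mu$. Since $\|r\|^2\le\rho N$, Lemma 9 gives expected error $O(\kappa\gamma)$. Also $\|\mu-\hat\mu\|\le\zeta\|r\|=O(\kappa\gamma)$.
- **$w=M$.** Return $\mathcal L$. By Lemma 1 its expected error is at most $t=O(\kappa\gamma)$.
- **$w=N$.** Return $\mathcal L$ or $\mathcal U$. For both kinds of outputs $\mathbb E\|r\|^2\le\rho N$. Theorem 6 then gives $\mathbb E[\mathcal U-\mathcal L]=O(\kappa\gamma)$.

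For $\kappa$ small enough, the error is therefore at most $\gamma/2$ with conditional probability $0.99$.

In the last two cases we compute $\mathcal L$ and $r$ exactly, in time $O(N|Z|^2+N)$. In the first two we use Lemma 8. The determinant adds an error of at most $\gamma/4$. We apply Lemma 5 to the computed value of $r$, and the inexact solves add $O\big(\epsilon(1+\|y\|^2+\|g\|^2)\big)$. We have $\|g\|^2\le N^2$, and $\|y\|^2\le100\rho N(1+\sum_m\lambda_m)$ with probability $0.99$. So $\log(1/\epsilon)=O(\ell)$ makes this last error at most $\gamma/4$.

Finally, we stop any run whose cost exceeds a large multiple of the stated bounds. A stopped run returns $-\infty$ as a lower bound, $+\infty$ as an upper bound, and anything for the other tasks. The failure probabilities sum to less than $1/3$. ∎

## 5. Bounds for Specific Spectra

Fix $\sigma$ and $\gamma$. Squared exponential kernels with Gaussian inputs in $\mathbb R^D$ have eigenvalues bounded by a multiple of $\exp(-bm^{1/D})$. For this decay, all four weights give $M_w\asymp(\log N)^D$.

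Polynomial decay separates the tasks. Matérn kernels of smoothness $\nu$, with a bounded and compactly supported input density, have eigenvalues $O(m^{-\eta})$ with $\eta=1+2\nu/D$. Both eigenvalue bounds are reviewed by Burt et al. (2020).

**Corollary 10.** *Let $\lambda_m\asymp m^{-\eta}$ with $\eta>1$. Up to a factor $O(\log^2N)$, the complexity of each task is $N^{1+\min(1,\alpha)}$, with $\alpha$ given in Table 2.*

| Task | Outputs | $\alpha$ | $\alpha$ for $\eta=1+2\nu/D$ |
|---|---|---|---|
| Estimate, mean | prior | $2/(2\eta-1)$ | $2D/(4\nu+D)$ |
| Estimate, mean | arbitrary | $3/(2\eta)$ | $3D/(4\nu+2D)$ |
| Lower bound | prior | $1/(\eta-1)$ | $D/(2\nu)$ |
| Lower bound | arbitrary | $2/\eta$ | $2D/(2\nu+D)$ |
| Upper bound | either | $2/\eta$ | $2D/(2\nu+D)$ |

*Table 2: Exponents obtained by solving $w(M)NM^{-\eta}\asymp1$.*

Guaranteed bounds need $o(N^2)$ evaluations exactly when $\eta>2$, and estimates need $o(N^2)$ exactly when $\eta>3/2$. The estimators have optimal running time, up to logarithmic factors, when $\alpha\le1/2$. This means $\eta\ge5/2$ for prior outputs and $\eta\ge3$ for arbitrary outputs.

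For example, take the decay of the Matérn-5/2 kernel in the plane, with arbitrary outputs. Ignoring logarithms, the ridge leverage method analyzed by Burt et al. (2020) uses $N^{11/7}$ evaluations and time $N^{15/7}$. By Theorem 2, no guaranteed bound can use fewer evaluations. The marginal likelihood and the mean can nevertheless be estimated in time $N^{10/7}$, and no faster.

**Remark 11.** Suppose $\tilde\lambda_m\asymp Nm^{-\eta}$ and $\|r\|^2\asymp N$. The bound (4) with $z=t$ is accurate only when $t=O(1/N)$, which takes on the order of $\min(N,N^{2/(\eta-1)})$ inducing points. For $2<\eta\le3$ it therefore reads a constant fraction of $K$, while $\mathcal U$ reads a vanishing fraction.

## 6. Lower Bounds on the Number of Kernel Evaluations

The argument has three parts.

1. We construct random kernels in which each point has a hidden colour and a hidden sign.
2. We show that an algorithm with a small budget learns nothing about most of the signs.
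3. We measure how far those signs can move the marginal likelihood and the mean.

We will use the Kolmogorov–Rogozin inequality. Write $\mathcal C(\xi;h)=\sup_z\Pr(z\le\xi\le z+h)$ for the concentration function of a random variable $\xi$.

**Lemma 12** (Rogozin, 1961). *Suppose that at least $j$ terms of a finite sum of independent variables $\xi_i$ satisfy $\mathcal C(\xi_i;h)\le3/4$. Then, for a universal constant $C_{\rm R}$ and all $H\ge0$,*
$$\mathcal C\Big(\sum_i\xi_i;H\Big)\le C_{\rm R}\,\frac{H+h}{h\sqrt j}.$$

### 6.1 A Family of Kernels

We use three large universal constants $n_0$, $\Gamma$ and $m_0$, chosen in that order. By definition, $w(M)N\lambda_M>\gamma$ for $M=M_w-1$. Let $m=\lfloor(M_w-1)/C_3\rfloor$ for a large constant $C_3=C_3(C_0)$. By Lemma 4, if $M_w$ exceeds a sufficiently large constant, then
$$m\ge m_0,\qquad n:=N/m\ge n_0,\qquad a:=\Gamma\gamma/w(m)\le N\lambda_m/2 .$$
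Put $v=a/n$. Since $w(m)\ge\sqrt m$, we have $a\le1/2$ and $v\le\Gamma/\sqrt N$. It suffices to rule out algorithms that make $q\le10^{-6}Nm$ evaluations.

Let $\pi$ be uniform on $L$ sites, where $L$ is very large. Independently give each site $x$ a uniform colour $c(x)\in\{1,\dots,m\}$ and a sign $s(x)\in\{-1,1\}$. Define
$$k(x,x')=v\,s(x)s(x')\,\mathbf 1\{c(x)=c(x')\}.$$
This extends to a continuous kernel on $\mathbb R$ by placing disjoint continuous bumps of height one at the sites. Every value of the extension is a known multiple of a value at two sites, so we need only consider evaluations at sites.

There are two versions of the construction, each with a scale $\omega$.

- In the *prior version*, the signs are fair and $y_i=s(x_i)u_{c(x_i)}+\varepsilon_i$, with independent $u_c\sim\mathcal N(0,v)$ and $\varepsilon_i\sim\mathcal N(0,1)$. Given $k$ and $X$, this makes $y\sim\mathcal N(0,K+I)$. Set $\omega=1$.
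- In the *aligned version*, $\Pr(s(x)=1)=3/4$ and $y_i=1$ for all $i$. Set $\omega=\sqrt n$ and $u=0$.

We use the prior version for prior outputs and for both upper bound tasks. We use the aligned version for the other three entries of Table 1.

Write $s_i=s(x_i)$. Let $n_c$ be the number of inputs of colour $c$, and let $T_c$ be the sum of $s_iy_i$ over these inputs. Put $\beta_c=v/(1+vn_c)$ and $Y_c=\beta_cT_c^2$. The matrix $K$ has one rank-one block for each colour. Therefore
$$\log p(y)=\log\mathcal N(y;0,I)-\tfrac12\sum_c\log(1+vn_c)+\tfrac12\sum_cY_c,\qquad \mu_i=s_i\beta_{c(x_i)}T_{c(x_i)} .\tag{6}$$

With probability at least $0.95$, all of the following hold.

1. The inputs occupy distinct sites.
2. No colour covers more than a fraction $2/m$ of the sites.
3. $\|y\|^2\le2N$.
4. $|y_iu_c|+u_c^2/2\le0.3$ for all $i$ and $c$.
5. At least $3m/4$ colours have $n_c\le2n$ and contain at least $0.3n$ inputs with $|y_i|\ge1$.

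Properties 1 and 2 follow by taking $L$ large. Properties 3 and 4 follow from $v\le\Gamma/\sqrt N$ and Gaussian tail bounds, since $N\ge m_0$. For property 5, condition on $u$ and on distinct inputs. The two counts are then binomial, with means $n$ and at least $0.31n$. Each colour fails with probability $O(1/n)$ by Chebyshev's inequality, and we apply Markov's inequality to the number of failures.

Under property 2, the operator has at most $m$ non-zero eigenvalues, each at most $2v/m=2a/N\le\lambda_m$. Hence $(k,\pi)\in\mathcal K(\lambda)$. Under property 3, $y$ is also admissible as an arbitrary output. An algorithm that solves the task must therefore succeed on this random instance with probability at least $2/3-0.05$.

### 6.2 Most Signs Remain Hidden

Call an evaluation at two distinct sites a *hit* if their colours agree. A site is *exposed* if it takes part in a hit, and *hidden* otherwise.

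**Lemma 13.** *Condition on the algorithm's random choices and on values of $X,y,u$ satisfying properties 1 and 4. The expected number of exposed sites is at most $12q/m$.*

*Proof.* Under this conditioning, the labels $(c(x),s(x))$ are independent across sites. In the prior version, the label of $x_i$ has probability proportional to $\exp(sy_iu_c-u_c^2/2)$. So in both versions the probabilities of any two colours differ by a factor of at most $2$. Moreover, given the colour, each sign has probability at least $1/4$.

Call a site *light* if it has so far taken part in fewer than $m/2$ evaluations with other sites, and none was a hit. Suppose the next evaluation pairs a light site $x$ with another site. Condition on all earlier answers and on the labels of all other sites. The answers constrain $c(x)$ only to differ from the colours of its earlier partners. More than $m/2$ colours remain possible, so the chance of a hit is at most $4/m$.

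Each evaluation involves two sites. The expected number of sites whose first hit occurs while they are light is thus at most $8q/m$. Every other exposed site takes part in at least $m/2$ evaluations, and there are at most $4q/m$ such sites. ∎

Call a colour *good* if it satisfies the conditions in property 5 and has at most $n/100$ exposed inputs. By Lemma 13 and Markov's inequality, at most $N/400$ sites are exposed, except with probability $0.01$. In that case at most $m/4$ colours have more than $n/100$ exposed inputs. Hence, with probability at least $0.94$, properties 1–5 hold and at least $m/2$ colours are good. Call this event $\mathcal G$.

Let $\mathcal F$ be generated by $X$, $y$, $u$, the algorithm's random choices, all colours, the set of exposed sites and their signs. The event $\mathcal G$ and the algorithm's output are $\mathcal F$-measurable.

Changing hidden signs changes none of the answers, so it changes neither the run nor the set of hidden sites. Consequently, conditionally on $\mathcal F$ and on the event $\mathcal G$, the hidden signs are independent and take each value with probability at least $1/4$. In the aligned version they keep their original distribution.

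### 6.3 The Effect of the Hidden Signs

In the next lemma, probabilities are conditional on $\mathcal F$. Minima and maxima are over the hidden signs, with $y$ held fixed.

**Lemma 14.** *There is a universal $c_1>0$ such that, on $\mathcal G$, every good colour $c$ satisfies:*

*(a) $\mathcal C(Y_c;c_1a\omega)\le1/4$.*

*(b) $Y_c-\min Y_c\ge c_1a\omega^2$ with probability at least $3/4$.*

*(c) $\max Y_c\ge c_1an$.*

*(d) For any $\mathcal F$-measurable vector $z$, we have $\sum_{i:c(x_i)=c}(z_i-\mu_i)^2\ge c_1a^2\omega^2$ with probability at least $3/4$.*

*Proof.* A good colour has $vn_c\le2a\le1$, so $\beta_c\ge v/2$. Let $h$ be its number of hidden inputs. At least $n/4$ of them have $|y_i|\ge1$, and each of these satisfies $\mathcal C(s_iy_i;1)\le3/4$. By Lemma 12, for a small universal $b>0$ and large $n_0$,
$$\mathcal C(T_c;b\sqrt n)\le1/8 .\tag{7}$$

Consider first the prior version. If $T_c^2$ lies in a given interval of length $b^2n$, then $T_c$ lies in one of two intervals of length at most $b\sqrt n$. So $\mathcal C(Y_c;b^2a/2)\le1/4$, which is (a). Part (b) follows by applying (a) to the interval that starts at $\min Y_c$.

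In the aligned version, the sum of the hidden signs has mean $h/2$ and variance at most $h$. By Chebyshev's inequality,
$$T_c\ge h/4-n/100\ge n/20\quad\text{with probability at least }1-64/n\ge7/8 .\tag{8}$$
Two numbers that are at least $n/20$, and whose squares differ by at most $bn^{3/2}/10$, differ by at most $b\sqrt n$. Together with (7) and (8), this gives $\mathcal C(Y_c;ba\sqrt n/20)\le1/4$, which is (a). The hidden inputs outnumber the exposed ones, so some choice of their signs gives $|T_c|\le1$. On the event in (8) we get $Y_c-\min Y_c\ge(v/2)(n^2/400-1)$, which proves (b).

For (c), choose the hidden signs so that each $s_iy_i$ agrees in sign with the exposed part of $T_c$. Then $|T_c|\ge n/4$, and $Y_c\ge an/32$.

For (d), equations (7) and (8) show that in both versions $|T_c|\ge b'\omega\sqrt n$ with probability at least $7/8$, where $b'=\min(b/2,1/20)$. Let $D_+$ and $D_-$ count the hidden inputs of colour $c$ with $\operatorname{sign}z_i\ne s_i$ and $\operatorname{sign}z_i\ne-s_i$ respectively, taking $\operatorname{sign}0=1$. Each is a sum of $h$ independent indicators with means at least $1/4$. Both are therefore at least $h/8\ge n/32$, except with probability $128/n\le1/8$.

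On these events, whatever the sign of $T_c$, at least $n/32$ coordinates of $z$ disagree in sign with $\mu$. By (6), each has error at least $\beta_c|T_c|$. The squared errors sum to at least $(b')^2a^2\omega^2/128$. ∎

### 6.4 Proof of the Lower Bounds

Condition on $\mathcal F$, and assume $\mathcal G$. Different colours then depend on independent signs. By Chebyshev's inequality, the event in Lemma 14(b) occurs for at least $m/4$ colours with probability at least $1-8/m\ge0.9$. The same holds for the event in (d).

**Estimate.** Here $w(m)=\omega\sqrt m$. By (6), success requires $\sum_cY_c$ to lie in an $\mathcal F$-measurable interval of length $4\gamma$. By Lemmas 12 and 14(a), this has probability at most
$$C_{\rm R}\,\frac{4\gamma+c_1a\omega}{c_1a\omega\sqrt{m/2}}=O\Big(\frac1\Gamma+\frac1{\sqrt m}\Big)\le0.1 .$$

**Mean.** Again $w(m)=\omega\sqrt m$. With probability at least $0.9$, the squared error is at least $c_1a^2\omega^2m/4=c_1\Gamma^2\gamma^2/4>\gamma^2$.

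**Lower bound.** Here $w(m)=\omega^2m$. Every choice of hidden signs defines a kernel on which the algorithm gives the same output. That output is therefore at most $\min\log p(y)$. With probability at least $0.9$, its error is at least
$$\tfrac12\sum_c(Y_c-\min Y_c)\ge c_1a\omega^2m/8=c_1\Gamma\gamma/8>\gamma .$$

**Upper bound.** Here $w(m)=N$. For the same reason, the output is at least $\max\log p(y)$. Lemma 14(c) gives $\sum_c\max Y_c\ge c_1aN/2$.

Without conditioning on $\mathcal F$, the prior version has $\mathbb E[T_c^2\mid k,X]=n_c+vn_c^2$. Hence $\mathbb E\sum_cY_c=vN=aN/n$. For large $n_0$, Markov's inequality gives $\sum_cY_c\le c_1aN/4$ with probability at least $0.9$. When this event and $\mathcal G$ both occur, the error is at least $c_1aN/8=c_1\Gamma\gamma/8>\gamma$.

In every case the algorithm succeeds with probability at most $0.06+0.1$, which is less than $2/3-0.05$. Thus $q^\star>10^{-6}Nm\ge cNM_w$, and Theorem 2 is proved. ∎

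## 7. Practical Considerations

**Scope of the lower bounds.** Theorem 2 is a worst-case statement over all kernels with a given eigenvalue decay, for algorithms that only evaluate the kernel. It identifies the best possible result that assumes only this decay. It does not restrict algorithms that exploit the formula for a particular kernel and the geometry of low-dimensional inputs, such as those of Ambikasaran et al. (2016) or Schäfer et al. (2021). For the tasks considered here, any polynomial saving in evaluations over inducing point methods must rely on further assumptions about the kernel.

**Choice of objective.** The penalty $t/2$ makes $\mathcal L$ a guaranteed bound. For prior outputs and a small residual, it is also the main source of error: $\mathcal L$ has error of order $\operatorname{tr}R$, while $\mathcal L_0$ has error of order $\|R\|_F$. This comparison assumes a fixed kernel and inducing points chosen without reference to $y$. It does not justify maximizing $\mathcal L_0$ over $Z$. The interval $[\mathcal L,\mathcal U]$ remains valid after any optimization, and can replace the interval based on (4) when deciding whether to add inducing points.

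**Constants and precision.** Our analysis assumes exact arithmetic. We have not optimized the constants or logarithmic factors, and we have not tested the algorithms numerically.

## 8. Conclusions

We have determined, up to logarithmic factors, how many kernel evaluations Gaussian process regression needs when only the decay of the eigenvalues is known. Inducing points give an optimal algorithm for every task considered. The usual ELBO is an optimal guaranteed lower bound, and random blocks of the residual matrix supply an optimal upper bound. Giving up the guarantee reduces the cost polynomially.

Two questions about running time remain open: whether guaranteed bounds can be computed in time close to $NM$, and whether the term $M^3$ can be removed for estimates.

## Appendix A. Proof of Lemma 4

Let $S_j=\sum_{i\ge j}\lambda_i$. By (2),
$$S_{j+1}=S_j-\lambda_j\le S_j\Big(1-\frac1{C_0j}\Big)\le S_j\Big(\frac j{j+1}\Big)^{1/C_0}.$$
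Hence $S_j\le(m/j)^{1/C_0}S_m$ for $j\ge m$. Take $j=\lceil M/2\rceil$. Then
$$M\lambda_M\le2S_j\le2(2m/M)^{1/C_0}C_0\,m\lambda_m .$$
The claim follows because $w(M)/M$ is non-increasing for each weight. ∎

## Appendix B. Proof of Lemma 7

We use two standard inequalities.

- **Matrix Bernstein** (Tropp, 2012). Let $X_j$ be independent, centred, symmetric $N\times N$ matrices with $\lambda_{\max}(X_j)\le b$ and $\|\sum_j\mathbb EX_j^2\|_{\rm op}\le v$. Then
$$\Pr\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge z\Big)\le N\exp\Big(-\frac{z^2/2}{v+bz/3}\Big).$$
- **Trace estimation** (Roosta-Khorasani and Ascher, 2015). Let $S\succeq0$ and $0<\epsilon<1$. The average of $g^\top Sg$ over at least $8\epsilon^{-2}\log(2/\delta)$ independent standard Gaussian vectors is within $\epsilon\operatorname{tr}S$ of $\operatorname{tr}S$ with probability at least $1-\delta$.

**Accuracy.** We show that each round preserves the inequality $\zeta\le\theta$, which holds initially. The argument follows Rudelson and Vershynin (2007).

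Let $\phi_i$ be the columns of $R^{1/2}$, and let $s$ be the number of indices drawn. Let $\widehat R$ be the average of $\phi_i\phi_i^\top/p_i$ over these indices. Then $\mathbb E\widehat R=R$ and $\|\phi_i\|^2/p_i\le2t$. Matrix Bernstein, with $b=t/s$ and $v=2t\theta/s$, gives
$$\Pr\big(\lambda_{\max}(R-\widehat R)\ge\theta/2\big)\le Ne^{-s\theta/(18t)}\le Ne^{-C\ell_0/18}.$$
Let $\Pi$ project onto the orthogonal complement of the sampled $\phi_i$. The new residual is $R^{1/2}\Pi R^{1/2}$. Since $\Pi\widehat R\Pi=0$, its norm equals $\lambda_{\max}(\Pi(R-\widehat R)\Pi)$. This is at most $\theta/2$ outside the event above. There are at most $\ell_0$ rounds, so for large $C$ all of them succeed with probability $0.995$.

Since $R\preceq K$, the inequality $\zeta\le\theta$ implies $t\le\sum_m\min(\tilde\lambda_m,\theta)\le\theta d$ whenever $\theta\ge\tau$. Each round therefore adds $O(d\ell_0)$ points. At the end, $\zeta\le\tau$, $t\le\tau d$ and $\|R\|_F^2\le\zeta t$.

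**Implementation of a round.** Pad $K$ with zeros so that its size is a power of two. Let $h$ be the least power of two with $h\ge\max(1,|Z|)$, and let $\epsilon=1/(8\ell_0)$. Draw $O(\ell_0^3)$ Gaussian vectors $g$. For each dyadic interval $I$ of at most $h$ indices, let $\hat t_I$ be the average of $g_I^\top R_{II}g_I$. By a union bound, with probability $0.995$ every $\hat t_I$ in every round is within a factor $1\pm\epsilon$ of $\operatorname{tr}R_{II}$.

Compute $\hat t_I$ for all intervals of length $h$. Let $\hat t$ be their sum divided by $1-\epsilon$, so that $\hat t\in[t,2t]$.

To draw an index, choose one of these intervals with probability proportional to $\hat t_I$. Then repeatedly choose between its two halves in the same way, computing the estimates as they are needed. There are at most $2\ell_0$ choices, and the ratios of the true traces telescope. Hence
$$p_i\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{2\ell_0}\frac{R_{ii}}t\ge\frac{R_{ii}}{2t}.$$
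Given the Gaussian vectors, repeated draws are independent.

**Cost.** After factorizing $K_{uu}$ in time $O(h^3)$, each quadratic form
$$g_I^\top R_{II}g_I=g_I^\top K_{II}g_I-(K_{uI}g_I)^\top K_{uu}^{-1}(K_{uI}g_I)$$
takes time $O(h^2)$. A round therefore takes time $O\big((Nh+h^3+sh^2)\ell_0^{O(1)}\big)$. All entries used lie in the selected columns or in the diagonal blocks for the largest value of $h$. Storing them, we make $O(Nd\ell_0^2)$ evaluations in total. ∎

## Appendix C. Proof of Lemma 8

Write $K_{uu}=L_uL_u^\top$ and $F=K_{fu}L_u^{-\top}$. We keep $F$ in this factored form. Let $G=I+F^\top F$, so that $\det B=\det G$ and $B^{-1}=I-FG^{-1}F^\top$. The constants below are chosen so that the failure probabilities sum to at most $0.01$.

**Equalizing the rows.** Pad $F$ with zero rows so that $N$ is a power of two. Let $\Theta$ be the orthogonal Hadamard matrix multiplied by a diagonal matrix of random signs (Ailon and Chazelle, 2009). We can compute $\Theta K_{fu}$ in time $O(NM\log 2N)$.

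Let $f_i^\top$ be the rows of $\Theta F$. The columns of $FG^{-1/2}$ have norm at most one. Hoeffding's inequality, applied to each entry of $\Theta FG^{-1/2}$, gives with high probability
$$N\|G^{-1/2}f_i\|^2\le h:=CM\log(2N)\qquad\text{for all }i .$$

**Sampling the rows.** Let $s_0=\lceil Ch\log(2N)\rceil$. If $s_0\ge N$, we form $G$ directly within the stated time. Otherwise let $J$ be the least integer with $2^Js_0\ge N$.

For $j<J$, put $s_j=2^js_0$ and $G_j=I+(N/s_j)\sum f_if_i^\top$, where the sum is over $s_j$ independent uniform indices. Put $s_J=N$ and $G_J=G$. For $j<J$, the matrix $E_j=G^{-1/2}(G_j-G)G^{-1/2}$ is an average of independent centred terms, so $\mathbb E\|E_j\|_F^2\le h^2/s_j$. Apply matrix Bernstein to $\pm E_j$ with $b=v=h/s_j$, and then Markov's inequality. With high probability, taking $E_J=0$,
$$\max_j\|E_j\|_{\rm op}\le1/5,\qquad \sum_js_j\|E_j\|_F^2=O(Jh^2).$$

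Form $G_0$ and its Cholesky factor $L_G$ in time $O(s_0M^2)$. Let $H_j=L_G^{-1}G_jL_G^{-\top}$. Then $H_0=I$, every $H_j$ has spectrum in $[2/3,3/2]$, and
$$\sum_{j=1}^Js_j\|H_j-H_{j-1}\|_F^2=O(Jh^2).\tag{9}$$
A product of $H_j$ with a vector takes time $O(s_jM)$.

**The determinant.** Let $\psi(H)=-\sum_{i=1}^{p}(I-H)^i/i$ with $p=\lceil\log_2(4M/\gamma)\rceil$. Since $\|I-H_J\|_{\rm op}\le1/2$, the number
$$\log\det G_0+\sum_{j=1}^J\operatorname{tr}\big(\psi(H_j)-\psi(H_{j-1})\big)$$
is within $\gamma/4$ of $\log\det G$. Expanding each difference of powers as a telescoping sum shows that $\|\psi(H_j)-\psi(H_{j-1})\|_F\le2\|H_j-H_{j-1}\|_F$.

Estimate the $j$th trace with $q_j=\lceil CJh^2/(s_j\gamma^2)\rceil$ independent Gaussian probes. The total variance is at most $\sum_j8\|H_j-H_{j-1}\|_F^2/q_j$. By (9), this is an arbitrarily small multiple of $\gamma^2$ when $C$ is large. Chebyshev's inequality then bounds the sampling error by $\gamma/4$. The cost is
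$$O\Big(pM\sum_jq_js_j\Big)=O\big(pNM+pJ^2Mh^2/\gamma^2\big).$$

**Linear solves.** Let $x^\star=G^{-1}F^\top z$ and $\|x\|_G^2=x^\top Gx$. Starting from zero, iterate $x\leftarrow x+G_0^{-1}(F^\top z-Gx)$. Each step takes time $O(NM)$. It reduces $\|x-x^\star\|_G$ by at least half, because $G_0^{-1}G$ is self-adjoint for this norm and has spectrum in $[2/3,3/2]$.

Finally, $\|x^\star\|_G\le\|z\|$ and $\|F(x-x^\star)\|\le\|x-x^\star\|_G$. After $\lceil\log_2(1/\epsilon)\rceil$ steps, $z-Fx$ is within $\epsilon\|z\|$ of $B^{-1}z$. ∎
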